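# Fields of Extremals and Uniqueness of Minimizers for Scalar Problems of Fractional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-endpoint problem for a functional that depends on the Caputo derivative of order $0<\alpha<1$ and is written as a Riemann–Liouville integral of order $\beta>0$. Admissible functions are real-valued and have a continuous Caputo derivative. A Weierstrass formula for fields of extremals is proved; besides the classical excess function it contains a memory term. Among smooth superlinear Lagrangians with $L_{yy}>0$, we find all those for which the sufficiency theorem of Weierstrass holds after the addition of an arbitrary smooth potential. They are quadratic in the derivative and satisfy one explicit inequality, which forces $\beta\ge\alpha$. Finally, we consider $L=\frac12y^2+V(t,x)$, where $V$ is smooth and bounded below and $V_x$ grows at most linearly. Exactly one minimizer exists for every such $V$, every initial value and all but countably many final values if and only if $\beta=\alpha$.

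## 1 Introduction

The conditions of Euler and Legendre single out candidates for a minimum. The classical method for proving that a candidate is a minimum is due to Weierstrass. If a region of the plane is simply covered by extremals, and the Lagrangian is convex in the derivative, then each of these extremals minimizes among all curves in the region with the same ends. No convexity in the state is needed (see, e.g., [10]). A related fact is that minimizers issuing from one point do not cross, so that the minimizer is unique for all but countably many final values.

Variational problems with fractional derivatives go back to Riewe [5]. Ferreira [4] observed that solutions may fail to exist unless the functional is itself a fractional integral. Bourdin and Ferreira [3] allowed this integral to have an independent order $\beta$. With fixed ends, this leads to the problem

$$
(P)\qquad J(x)=\int_0^1(1-t)^{\beta-1}L\big(t,x(t),({}^cD^\alpha_{0+}x)(t)\big)\,dt\to\min,\qquad x(0)=x_0,\quad x(1)=x_1 .
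$$

Yusubov, Yusubov and Mahmudov [1] obtained the Euler–Lagrange and Legendre conditions for $(P)$ by classical variations, and they added the Weierstrass necessary condition in [2]. They also showed that for $\beta>\alpha$ even $L=y^2$ may have no solution with a continuous Caputo derivative. Their results do not distinguish $\beta=\alpha$ from $\beta<\alpha$, although they report Bourdin's view that $\beta=\alpha$ is the natural choice. Sufficient conditions for an absolute minimum of fractional problems are available under joint convexity in $(x,y)$ [6], or through a Hamilton–Jacobi equation on a space of histories [7]. We know of no field theory for $(P)$.

Two questions arise from [1]. Can the classical method be carried on from necessary conditions to the sufficiency theory of Weierstrass? Is there a theorem that selects the order $\beta$? We answer both for real-valued $x$ and $0<\alpha<1$.

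1. We prove an exact Weierstrass formula (Theorem 4.1). A field is minimizing for every Lagrangian that is convex in $y$ and has the given first-order data along the field if and only if its momentum is nondecreasing from leaf to leaf (Theorem 4.2).

2. Let $L$ be smooth and superlinear in $y$, with $L_{yy}>0$. The theorem of Weierstrass holds in its classical form for $L+V(t,x)$, for all smooth $V$, if and only if $L=\frac12a(t)y^2+b(t,x)y+U(t,x)$ and
$$
t^\alpha D^\alpha_{1-}\big[t^{-\alpha}(1-t)^{\beta-1}a\big](t)+(1-t)^{\beta-1}b_x(t,x)\ge0
$$
(Theorem 4.3). Otherwise a leaf of some field is not even a weak local minimum. For $L=F(y)$ the condition says that $F$ is quadratic and $\beta\ge\alpha$.

3. Let $L=\frac12y^2+V$ with $V$ smooth. If $\beta=\alpha$, an extremal is a leaf of a field exactly when its second variation is positive definite (Theorem 4.5). In the class of potentials that are bounded below and have $V_x$ of at most linear growth, $\beta=\alpha$ is the only order for which $(P)$ is always uniquely solvable outside a countable set of final values (Theorem 4.6). For every $\beta<\alpha$ there can be infinitely many minimizers for each final value in an interval.

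The closest earlier work is that of Cabré, Erneta and Felipe-Navarro [8, 9]. They developed a field theory for the fractional Laplacian and for other energies given by double integrals over pairs of points, under an ellipticity assumption. We borrow their idea of integrating the first variation over the leaves, and the sufficiency part of Theorem 4.3 is the counterpart of their theorem. The functional in $(P)$ is not given in their form. The memory term, the determination of when the required sign is present, and the converse statements are specific to $(P)$. The passage from a lattice inequality to ordered minimizers is a standard argument (see [12]).

Section 2 fixes the notation. Section 3 proves a lattice inequality for $J$. Section 4 contains the main theorems and an example.

## 2 Notation and basic facts from fractional calculus

Throughout, $0<\alpha<1$, $\beta>0$, all functions are real-valued, and
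$$
w(t)=(1-t)^{\beta-1},\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)} .
$$
Smooth means $C^\infty$. We write $x\wedge z=\min(x,z)$, $x\vee z=\max(x,z)$ and $x^\pm=(\pm x)\vee0$.

**Definition 2.1.** The left and right Riemann–Liouville integrals are
$$
I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}u(s)\,ds,\qquad I^\alpha_-u(t)=\frac1{\Gamma(\alpha)}\int_t^1(s-t)^{\alpha-1}u(s)\,ds .
$$
The right Riemann–Liouville derivative is $D_-=D^\alpha_{1-}=-\frac d{dt}I_-^{1-\alpha}$. If $x=x(0)+I^\alpha u$ with $u$ bounded and measurable, the Caputo derivative of $x$ is $Dx=u$. As in [1], $C^\alpha$ is the space of such $x$ with $Dx\in C[0,1]$, normed by $\|x\|_\infty+\|Dx\|_\infty$. Its subspace $C_0^\alpha$ is defined by $x(0)=x(1)=0$.

Functions with bounded $Dx$ are $\alpha$-Hölder. Every Lipschitz function belongs to $C^\alpha$, with $Dx=I^{1-\alpha}x'$.

We extend curves to $t<0$ by $x(t)=x(0)$. For bounded $f$ put
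$$
D_\varepsilon f(t)=c_\alpha\int_{-\infty}^{t-\varepsilon}\frac{f(t)-f(s)}{(t-s)^{1+\alpha}}\,ds .
$$

**Proposition 2.1** ([11, §6]). *There is a function $\kappa\ge0$ on $(0,\infty)$ with integral $1$ such that, for every bounded measurable $v$ vanishing for $t<0$,*
$$
D_\varepsilon I^\alpha v=I^\alpha D_\varepsilon v=A_\varepsilon v,\qquad A_\varepsilon v(t):=\int_0^\infty\kappa(r)\,v(t-\varepsilon r)\,dr. \tag{1}
$$

The first equality expresses the commutativity of convolutions. It follows from (1) that, for $x\in C^\alpha$, we have $|D_\varepsilon x|\le\|Dx\|_\infty$ and $D_\varepsilon x\to Dx$ on $(0,1]$. In particular, to the right of the support of a Lipschitz function $f$,
$$
Df=-Tf,\qquad Tf(t):=\frac{f(0)}{\Gamma(1-\alpha)\,t^{\alpha}}+c_\alpha\int_0^t\frac{f(s)\,ds}{(t-s)^{1+\alpha}} . \tag{2}
$$

Let $m$ be smooth on $(\sigma,1)$ and integrable near $1$, and let $\rho$ be smooth on $(\sigma,1]$. The Marchaud form of $D_-$ [11, §13] gives
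$$
D_-(m\rho)(t)=\rho(t)D_-m(t)+c_\alpha\int_t^1m(\tau)\frac{\rho(t)-\rho(\tau)}{(\tau-t)^{1+\alpha}}\,d\tau . \tag{3}
$$
We also have
$$
D_-w(t)=\frac{\Gamma(\beta)}{\Gamma(\beta-\alpha)}(1-t)^{\beta-\alpha-1}. \tag{4}
$$
This function is positive for $\beta>\alpha$, zero for $\beta=\alpha$ and negative for $\beta<\alpha$.

We say that $x_n\to x$ *boundedly* if $x_n\to x$ uniformly, the functions $Dx_n$ are uniformly bounded, and $Dx_n\to Dx$ almost everywhere. Let $\mathcal X$ be the set of smooth functions on $[0,1]$ that are constant near $0$. For $x\in\mathcal X$ the function $Dx$ is smooth.

**Lemma 2.1.** *If $Dx$ is bounded, there are $x_n\in\mathcal X$ with the same end values as $x$ such that $x_n\to x$ boundedly.*

*Proof.* Take uniformly bounded $u_n\in C_c^\infty(0,1)$ with $u_n\to Dx$ almost everywhere. By Hölder's inequality, $x(0)+I^\alpha u_n\to x$ uniformly. Correct the final value by adding to $u_n$ a multiple of a fixed nonnegative bump. These multiples tend to zero. $\square$

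**Definition 2.2.** A *Lagrangian* is a function $L(t,x,y)$ that is continuous on $[0,1]\times\mathbb R^2$ together with all its partial derivatives in $(x,y)$. It is *regular* if it is smooth in all variables, $L_{yy}>0$, and $L_y(t,x,\cdot)$ maps $\mathbb R$ onto $\mathbb R$. A *minimizer* is an absolute minimizer of $J$ among functions in $C^\alpha$ with the same end values. A *weak local minimum* is a local one with respect to the norm of $C^\alpha$.

The functional $J$ is continuous under bounded convergence. Its variations are
$$
\delta J(x;h)=\int_0^1w\,(L_xh+L_yDh)\,dt,\qquad \delta^2J(x;f,g)=B_x(f,g)+\int_0^1wL_{xx}fg\,dt,
$$
where
$$
B_x(f,g)=\int_0^1w\,\big[L_{yy}\,Df\,Dg+L_{xy}(f\,Dg+g\,Df)\big]\,dt
$$
and the derivatives of $L$ are evaluated along $x$.

An *extremal* is a function $x\in C^\alpha$ with $\delta J(x;h)=0$ for all $h\in C^\alpha_0$. By linear algebra, this means that for some $k\in\mathbb R$
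$$
\delta J(x;h)=k\,h(1)\qquad\text{whenever }h(0)=0. \tag{5}
$$
Put
$$
Sf(t)=\frac{I_-^\alpha(wf)(t)}{w(t)}=\frac{(1-t)^\alpha}{\Gamma(\alpha)}\int_0^1\theta^{\alpha-1}(1-\theta)^{\beta-1}f\big(t+(1-t)\theta\big)\,d\theta .
$$
The operator $S$ is bounded on $C[0,1]$. By Fubini's theorem, (5) is equivalent to the Euler–Lagrange equation of [1],
$$
L_y+SL_x=\frac{k}{\Gamma(\alpha)}(1-t)^{\alpha-\beta}, \tag{6}
$$
in which we allow $k=0$. Equation (6) shows that (5) also holds when $Dh$ is merely bounded.

## 3 The lattice lemma of fractional calculus of variations

In this section we compute the interaction of two variations with disjoint supports. For $\alpha=1$ it is zero. For $\alpha<1$ its sign governs the rest of the paper.

Let $a>0$ be smooth on $[0,1]$. For $0<s<t<1$ define
$$
\omega(t)=t^\alpha D_-\big[t^{-\alpha}wa\big](t),
$$
$$
G(s,t)=c_\alpha^2\int_t^1\frac{w(\tau)a(\tau)}{\tau^\alpha(\tau-t)^{1+\alpha}}\left[\frac{t^\alpha}{(t-s)^{1+\alpha}}-\frac{\tau^\alpha}{(\tau-s)^{1+\alpha}}\right]d\tau .
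$$
Both functions are continuous. Moreover $G>0$, because $\tau^\alpha(\tau-s)^{-1-\alpha}$ is strictly decreasing for $\tau>s$.

**Lemma 3.1.**

1. *If $\beta\ge\alpha$ and $a$ is constant, then $\omega\ge0$.*
2. *If $\beta<\alpha$, then $\omega(t)\sim-C(1-t)^{\beta-\alpha-1}$ as $t\to1$, with $C>0$.*
3. *For fixed $s$, $G(s,t)=O((1-t)^{\beta-\alpha})$ as $t\to1$.*
4. *$(t-s)^{1+\alpha}G(s,t)\to\infty$ as $t-s\to0$, uniformly for $t$ in compact subsets of $(0,1)$.*

*Proof.* Apply (3) with $m=w$ and $\rho=t^{-\alpha}a$, and use (4). In case 1 both terms are nonnegative. In general, the integral term is bounded near $t=1$ by a multiple of
$$
\int_t^1w(\tau)(\tau-t)^{-\alpha}d\tau=O\big((1-t)^{\beta-\alpha}\big).
$$
This proves 2, and the same estimate proves 3. For 4, keep only the range $t-s\le\tau-t\le2(t-s)$ in the integral defining $G$. This gives $(t-s)^{1+\alpha}G\ge c\,(t-s)^{-\alpha}$ for small $t-s$, with $c>0$. $\square$

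For $Q\in C[0,1]$ put
$$
B(f,g)=\int_0^1w\,[a\,Df\,Dg+Q(f\,Dg+g\,Df)]\,dt .
$$

**Lemma 3.2.** *Let $f,g$ be Lipschitz, with $\operatorname{supp}f\subset[0,\sigma)$ and $\operatorname{supp}g\subset(\sigma,1]$. If $g$ vanishes near $1$, then*
$$
B(f,g)=-\int_\sigma^1(\omega+wQ)\,g\,Tf\,dt-\iint_{0<s<t<1}G(s,t)f(s)g(t)\,ds\,dt. \tag{7}
$$
*If $\beta\ge\alpha$ and $f,g\ge0$, then (7) holds with $\le$ in place of $=$, with no condition on $g$ near $1$.*

*Proof.* Both $g$ and $Dg$ vanish on $[0,\sigma]$. Hence (2) gives
$$
B(f,g)=-\int_\sigma^1w\,Tf\,(a\,Dg+Qg)\,dt. \tag{8}
$$
Put $M=wa\,Tf$. On $[\sigma,1]$ the function $I_-^{1-\alpha}M$ is $(1-t)^{\beta-\alpha}$ times a smooth function. Thus in either case we may integrate by parts:
$$
\int_\sigma^1M\,Dg\,dt=\int_\sigma^1g'\,I_-^{1-\alpha}M\,dt=\int_\sigma^1g\,D_-M\,dt+\lim_{t\to1}g(t)\,I_-^{1-\alpha}M(t). \tag{9}
$$
The last term is zero in the first case and nonnegative in the second. Formula (3) with $m=t^{-\alpha}wa$ and $\rho=t^\alpha Tf$ gives
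$$
D_-M(t)=\omega(t)\,Tf(t)+\int_0^\sigma G(s,t)f(s)\,ds .
$$
Substitution into (9) and (8) finishes the proof. $\square$

**Definition 3.1.** A Lagrangian satisfies *condition (W)* if
$$
L=\tfrac12a(t)y^2+b(t,x)y+U(t,x),
$$
where $a>0$ and $b$ are smooth and
$$
\omega(t)+w(t)\,b_x(t,x)\ge0\qquad(0<t<1,\ x\in\mathbb R). \tag{10}
$$

By Lemma 3.1, (W) implies $\beta\ge\alpha$, since otherwise $\omega/w\to-\infty$ as $t\to1$. For $L=\frac12y^2+U$, condition (W) is equivalent to $\beta\ge\alpha$.

For continuous $f,g\ge0$ put
$$
\Delta(f,g)=\iint_{0<s<t<1}G(s,t)\,[f(s)g(t)+g(s)f(t)]\,ds\,dt .
$$
This quantity vanishes only if $f\equiv0$ or $g\equiv0$.

**Lemma 3.3.** *Suppose that $\beta\ge\alpha$ and $\omega+wQ\ge0$. Then*
$$
B(f,g)\le-\Delta(f,g)\qquad\text{for Lipschitz }f,g\ge0\text{ with }fg=0. \tag{11}
$$
*If $L$ satisfies (W), then for all Lipschitz $x,z$*
$$
J(x\wedge z)+J(x\vee z)+\Delta\big((x-z)^+,(x-z)^-\big)\le J(x)+J(z). \tag{12}
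$$

*Proof.* The functions $(f-\varepsilon)^+$ and $(g-\varepsilon)^+$ have disjoint compact supports. They therefore split into finitely many Lipschitz pieces carried by disjoint closed intervals. Apply Lemma 3.2 to each pair consisting of one piece of each function, using the symmetry of $B$. This proves (11) for the truncated functions. As $\varepsilon\to0$, their ordinary derivatives stay bounded and converge almost everywhere to $f'$ and $g'$. So $B$ passes to the limit, and $\Delta$ does so by monotone convergence.

Now put $v=x\wedge z$, $f=(x-z)^+$ and $g=(x-z)^-$. Since $fg=0$,
$$
J(v+f+g)-J(v+f)-J(v+g)+J(v)=\int_0^1\!\!\int_0^1B_{v+\theta_1f+\theta_2g}(f,g)\,d\theta_1d\theta_2 .
$$
Each form on the right satisfies (11), by (10). This gives (12). $\square$

## 4 Sufficient conditions and uniqueness for the fractional variational problem

### 4.1 The Weierstrass formula

**Definition 4.1.** A *field* is a family of extremals $z_\mu$, called *leaves*, indexed by an open interval, such that $\mu\mapsto z_\mu$ is a smooth map into $C^\alpha$ and
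$$
\varphi_\mu(t):=\partial_\mu z_\mu(t)>0\qquad(0\le t\le1).
$$
Let $\Omega$ be the union of the graphs of the leaves. It is relatively open in $[0,1]\times\mathbb R$. A leaf *minimizes in $\Omega$* if it minimizes $J$ among functions in $C^\alpha$ with the same end values and with graph in $\Omega$.

The *momentum* of the field is $p_\mu(t)=L_y(t,z_\mu(t),Dz_\mu(t))$. At a point $x=z_\mu(t)$, the classical excess function is
$$
\mathcal E(t,x,y)=L(t,x,y)-L(t,x,Dz_\mu(t))-p_\mu(t)\,(y-Dz_\mu(t)).
$$
The leaf under consideration will always be given the index $0$.

**Theorem 4.1.** *Let $(z_\mu)$ be a field for a Lagrangian $L$. Let $x\in C^\alpha$ have its graph in $\Omega$ and the same end values as $z_0$. Define $\lambda(t)$ for $t\le1$ by $x(t)=z_{\lambda(t)}(t)$. Then*
$$
J(x)-J(z_0)=\int_0^1w\,\mathcal E(t,x,Dx)\,dt+c_\alpha\int_0^1\!\!\int_{-\infty}^t\frac{w(t)\,\mathcal M(s,t)}{(t-s)^{1+\alpha}}\,ds\,dt, \tag{13}
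$$
*where*
$$
\mathcal M(s,t)=\int_{\lambda(s)}^{\lambda(t)}\big(p_{\lambda(t)}(t)-p_\mu(t)\big)\,\varphi_\mu(s)\,d\mu .
$$
*The double integral converges absolutely.*

*Proof.* Only a compact interval of values of $\mu$ is involved. On it, $\varphi_\mu$ is bounded away from zero and the leaves are uniformly $\alpha$-Hölder. Hence $\lambda$ is $\alpha$-Hölder, and $|\mathcal M|\le C\min\{1,(t-s)^{2\alpha}\}$. This gives absolute convergence.

Put $\chi_\mu(t)=\mathbf 1_{\{\lambda(t)>\mu\}}-\mathbf 1_{\{0>\mu\}}$, so that
$$
\int F(\mu)\chi_\mu(t)\,d\mu=\int_0^{\lambda(t)}F(\mu)\,d\mu .
$$
Let $\ell_\mu$ denote $L_x$ along $z_\mu$. By the definition of $\mathcal E$,
$$
J(x)-J(z_0)-\int_0^1w\,\mathcal E\,dt=X_1+X_2,
$$
where
$$
X_1=\iint w\,\chi_\mu\,(\ell_\mu\varphi_\mu+p_\mu D\varphi_\mu)\,dt\,d\mu,\qquad X_2=\int_0^1w\,\big[p_\mu\,(Dx-Dz_\mu)\big]_{\mu=\lambda(t)}\,dt .
$$

For $\mu\ne0$ the function $\chi_\mu\varphi_\mu$ vanishes for $t\le0$ and near $t=1$. Apply (5) to $z_\mu$ and $h=I^\alpha D_\varepsilon(\chi_\mu\varphi_\mu)$. By (1),
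$$
\int_0^1w\,\big[\ell_\mu A_\varepsilon(\chi_\mu\varphi_\mu)+p_\mu D_\varepsilon(\chi_\mu\varphi_\mu)\big]\,dt=k_\mu A_\varepsilon(\chi_\mu\varphi_\mu)(1).
$$
As $\varepsilon\to0$, the right side tends to $0$ and the first term on the left tends to $\int w\ell_\mu\chi_\mu\varphi_\mu\,dt$. Both are bounded uniformly in $\mu$ and $\varepsilon$. Integrating in $\mu$, we obtain
$$
X_1=\lim_{\varepsilon\to0}\iint w\,p_\mu\,\big[\chi_\mu D_\varepsilon\varphi_\mu-D_\varepsilon(\chi_\mu\varphi_\mu)\big]\,dt\,d\mu .
$$
The bracket equals
$$
-c_\alpha\int_{-\infty}^{t-\varepsilon}\frac{(\chi_\mu(t)-\chi_\mu(s))\,\varphi_\mu(s)}{(t-s)^{1+\alpha}}\,ds .
$$
Therefore
$$
X_1=-\lim_{\varepsilon\to0}c_\alpha\int_0^1\!\!\int_{-\infty}^{t-\varepsilon}\frac{w(t)}{(t-s)^{1+\alpha}}\int_{\lambda(s)}^{\lambda(t)}p_\mu(t)\varphi_\mu(s)\,d\mu\,ds\,dt .
$$

In $X_2$ we replace $D$ by $D_\varepsilon$ and use dominated convergence. Since $x(t)=z_{\lambda(t)}(t)$,
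$$
X_2=\lim_{\varepsilon\to0}c_\alpha\int_0^1\!\!\int_{-\infty}^{t-\varepsilon}\frac{w(t)\,p_{\lambda(t)}(t)}{(t-s)^{1+\alpha}}\big[z_{\lambda(t)}(s)-z_{\lambda(s)}(s)\big]\,ds\,dt .
$$
The last bracket is $\int_{\lambda(s)}^{\lambda(t)}\varphi_\mu(s)\,d\mu$. Adding the two limits gives (13). $\square$

Call a Lagrangian $\tilde L$ *tangent to $L$ along the field* if $\tilde L,\tilde L_x,\tilde L_y$ agree with $L,L_x,L_y$ at all points $(t,z_\mu(t),Dz_\mu(t))$. The family $(z_\mu)$ is then a field for $\tilde L$ with the same momentum. The classical theorem uses only these first-order data and convexity in $y$. The next theorem identifies what must be added in the fractional case.

**Theorem 4.2.** *Let $(z_\mu)$ be a field for a Lagrangian $L$ that is convex in $y$.*

1. *If $p_\mu(t)$ is nondecreasing in $\mu$ for every $t$, then every leaf minimizes in $\Omega$. This holds for $L$ and for every Lagrangian that is convex in $y$ and tangent to $L$ along the field.*
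2. *Otherwise there is a Lagrangian, convex in $y$ and tangent to $L$ along the field, for which some leaf is not a weak local minimum.*

*Proof.* In case 1 we have $\mathcal E\ge0$ and $\mathcal M\ge0$ in (13).

In case 2 we may assume that $\pi=\partial_\mu p_\mu|_{\mu=0}$ is negative at some $\tau\in(0,1)$. Take $x=z_0+\varepsilon h$ with $h\in C_c^\infty(0,1)$. From
$$
\varepsilon h(t)=\lambda(t)\int_0^1\varphi_{\theta\lambda(t)}(t)\,d\theta
$$
we see that $\lambda/\varepsilon$ is uniformly $\alpha$-Hölder and tends to $\eta=h/\varphi_0$. By dominated convergence, the last term of (13) is $\frac12c_\alpha\varepsilon^2Z(h)+o(\varepsilon^2)$, where
$$
Z(h)=\int_0^1\!\!\int_{-\infty}^tw(t)\pi(t)\varphi_0(s)\frac{(\eta(t)-\eta(s))^2}{(t-s)^{1+\alpha}}\,ds\,dt .
$$
Let $h(t)=h_0((t-\tau)/r)$ with $0\ne h_0\in C_c^\infty(\mathbb R)$. The range $t>(1+\tau)/2$ contributes $O(r)$. Rescaling the remaining range gives, as $r\to0$,
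$$
r^{\alpha-1}Z(h)\to\frac{w(\tau)\pi(\tau)}{\varphi_0(\tau)}\iint_{s<t}\frac{(h_0(t)-h_0(s))^2}{(t-s)^{1+\alpha}}\,ds\,dt<0 .
$$
Fix $h$ with $Z(h)<0$.

Let $0\le\vartheta(\mu)\le1$ be a smooth cutoff, compactly supported in the index interval and equal to $1$ near $0$. Regard it as a function of $(t,x)$, equal to zero outside $\Omega$. For $0<\delta<1$, the Lagrangian $\tilde L=L-(1-\delta)\vartheta\,\mathcal E$ is convex in $y$ and tangent to $L$. Near $z_0$ its excess function is $\delta\mathcal E$. By (13),
$$
\tilde J(z_0+\varepsilon h)-\tilde J(z_0)\le\varepsilon^2\big(C\delta+\tfrac12c_\alpha Z(h)+o(1)\big),
$$
with $C$ independent of $\delta$. This is negative for small $\delta$ and $\varepsilon$. $\square$

**Example 4.1.** Let $F$ and $\Phi$ be smooth, with $F$ convex and $F'(0)=0$, and let
$$
L=F(y)+(1-t)^\alpha\Phi'(x)\,y-\frac{\Gamma(\alpha+\beta)}{\Gamma(\beta)}\,\Phi(x).
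$$
The constants $z_\mu=\mu$ satisfy (6) with $k=0$. They form a field covering the whole strip, with momentum $(1-t)^\alpha\Phi'(\mu)$.

If $\Phi=e^x$, every constant is a minimizer, although $L$ is neither convex in $(x,y)$ nor bounded below.

If $F=\frac12y^2$ and $\Phi=-\frac12Mx^2$, then for $x\in C_0^\alpha$ formula (13) reads
$$
J(x)=\frac12\int_0^1w\,(Dx)^2dt-\frac{Mc_\alpha}2\int_0^1\!\!\int_{-\infty}^t(1-t)^{\alpha+\beta-1}\frac{(x(t)-x(s))^2}{(t-s)^{1+\alpha}}\,ds\,dt .
$$
For large $M$ the infimum is $-\infty$, although there is a global field and $L_{yy}=1$.

### 4.2 Lagrangians for which the classical theorem holds

We now ask when no condition on the momentum is needed.

**Theorem 4.3.** *Let $0<\alpha<1$, $\beta>0$, and let $L$ be regular. The following statements are equivalent.*

- **(a)** *For every smooth $V(t,x)$, every leaf of every field of $L+V$ is a weak local minimum.*
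- **(b)** *For every smooth $V(t,x)$, every leaf of every field of $L+V$ minimizes in the region covered by the field.*
- **(c)** *$J(x\wedge z)+J(x\vee z)\le J(x)+J(z)$ for all Lipschitz $x,z$.*
- **(d)** *$L$ satisfies (W).*

*Proof.* Lemma 3.3 gives (d)$\Rightarrow$(c). Since $\Omega$ is open, (b)$\Rightarrow$(a). We prove (d)$\Rightarrow$(b), and then show that each of (a) and (c) implies (d).

**Step 1: (d) implies (b).** Condition (W) does not involve the potential, so we absorb $V$ into $U$. Let $\mu$ range over a compact interval, and let $h\in C_0^\alpha$ with $|h|\le1$. Since $z_\mu$ is an extremal,
$$
J(z_\mu+h)-J(z_\mu)=\int_0^1w\Big[\tfrac12a(Dh)^2+\big(b(t,z_\mu+h)-b(t,z_\mu)\big)Dh+O(h^2)\Big]dt\ge-C\|h\|_\infty^2. \tag{14}
$$
The inequality follows by completing the square in $Dh$.

Let $x$ have its graph in $\Omega$ and the end values of $z_0$. Choose leaves $z_{\mu_-}<x<z_{\mu_+}$, and a partition
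$$
\mu_-=\mu_{-n}<\dots<\mu_0=0<\dots<\mu_n=\mu_+
$$
of mesh $O(1/n)$. By Lemma 2.1, approximate $x$ by $\tilde x\in\mathcal X$ and each $z_{\mu_j}$ by $\zeta_j\in\mathcal X$, keeping the end values. For close approximations, $\zeta_{-n}<\dots<\zeta_n$ and $\zeta_{-n}<\tilde x<\zeta_n$.

Put $v_j=(\tilde x\wedge\zeta_{j+1})\vee\zeta_j$. By (12),
$$
J(\tilde x\wedge\zeta_{j+1})-J(\tilde x\wedge\zeta_j)\ge J(v_j)-J(\zeta_j).
$$
Summing over $-n\le j<n$ and rearranging, we find
$$
J(\tilde x)-J(\zeta_0)\ge\sum_{j=0}^{n-1}\big[J(v_j)-J(\zeta_j)\big]+\sum_{j=-n}^{-1}\big[J(v_j)-J(\zeta_{j+1})\big].
$$
The function $v_j$ has the end values of $z_{\mu_j}$ if $j\ge0$, and those of $z_{\mu_{j+1}}$ if $j<0$. It lies within $O(1/n)$ of that leaf. Apply (14) to each term and let the approximations converge with $n$ fixed. We get $J(x)-J(z_0)\ge-C/n$. Letting $n\to\infty$ proves (b).

**Step 2: each of (a) and (c) implies**
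$$
B_{\bar x}(f,g)\le0 \tag{15}
$$
for all $\bar x,f\in\mathcal X$ and $g\in C_c^\infty(0,1)$ such that $f,g\ge0$ and $\operatorname{supp}f$ lies strictly to the left of $\operatorname{supp}g$.

Under (c), apply the lattice inequality to $\bar x+\varepsilon f$ and $\bar x+\varepsilon g$, divide by $\varepsilon^2$, and let $\varepsilon\to0$.

Assume (a). Fix $\delta>0$ and put
$$
\varphi=f+g+\delta,\qquad \zeta_\mu=\bar x+\mu\varphi\quad(|\mu|\le1).
$$
We modify this family near $t=1$ so that it becomes a field for a smooth potential.

Let $Y(t,x,\cdot)$ be the inverse of $L_y(t,x,\cdot)$; the function $Y$ is smooth. Let $0\le\theta_r\le1$ be smooth, equal to $1$ on $[0,1-2r]$ and to $0$ on $[1-r,1]$. Put
$$
p_\mu=\theta_r\,L_y(t,\zeta_\mu,D\zeta_\mu),\qquad N_\mu(t,\xi)=Y\big(t,\zeta_\mu(t)+\xi,p_\mu(t)\big)-D\zeta_\mu(t).
$$
Then $N_\mu(t,0)=0$ for $t\le1-2r$. For $|\xi|\le1$, the functions $N_\mu$, $\partial_\xi N_\mu$ and $\partial_\mu N_\mu$ are bounded independently of $r$.

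On continuous functions vanishing on $[0,1-3r]$, the operator $I^\alpha$ has norm $O(r^\alpha)$. For small $r$ the contraction principle therefore solves
$$
v_\mu(t)=N_\mu\big(t,I^\alpha v_\mu(t)\big).
$$
The solution vanishes on $[0,1-2r]$, and $v_\mu$ and $\partial_\mu v_\mu$ are bounded independently of $r$.

The solution is also smooth in $(t,\mu)$. Indeed, extend $N_\mu$ smoothly past $t=1$ and replace it by $N_\mu(t+\tau,\xi)$ with $|\tau|$ small. By the implicit function theorem, the fixed point depends smoothly on $(\tau,\mu)$. By uniqueness, it equals $v_\mu(t+\tau)$ wherever the latter is defined.

Set $z_\mu=\zeta_\mu+I^\alpha v_\mu$. Then
$$
L_y(t,z_\mu,Dz_\mu)=p_\mu,\qquad \varphi_\mu:=\partial_\mu z_\mu=\varphi+O(r^\alpha)>0 .
$$
The function $wp_\mu$ is smooth and vanishes near $1$, so the same is true of $D_-(wp_\mu)$. Hence there is a smooth $V$ such that
$$
V_x(t,z_\mu(t))=-L_x(t,z_\mu,Dz_\mu)-w^{-1}D_-(wp_\mu)\qquad(|\mu|<\tfrac12).
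$$
These $z_\mu$ satisfy (6) for $L+V$ with $k=0$, and so form a field.

Let $J^V$ be the functional of $L+V$. Choose $\eta\in C_c^\infty(0,1)$ equal to $1$ on $\operatorname{supp}g$ and to $0$ on $\operatorname{supp}f$. For small $r$ we have $\varphi_0=\varphi$ on $\operatorname{supp}\eta$. Statement (a), and differentiation of $\delta J^V(z_\mu;\varphi\eta^2)=0$ in $\mu$, give
$$
\delta^2J^V(z_0;\varphi\eta,\varphi\eta)\ge0=\delta^2J^V(z_0;\varphi_0,\varphi\eta^2).
$$
The terms containing $L_{xx}+V_{xx}$ are the same on both sides. Thus
$$
B_{z_0}(\varphi\eta,\varphi\eta)\ge B_{z_0}(\varphi_0,\varphi\eta^2).
$$
As $r\to0$, we have $z_0\to\bar x$ and $\varphi_0\to\varphi$ boundedly. Letting then $\delta\to0$ gives $B_{\bar x}(g,g)\ge B_{\bar x}(f+g,g)$, which is (15).

**Step 3: (15) implies (d).** Take $0\le f\le1$ with $f(0)=1$ and shrink its support to $\{0\}$. By (2), as in (8), we obtain
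$$
\int_0^1t^{-\alpha}w\,\big[L_{yy}(t,x,Dx)\,Dg+L_{xy}(t,x,Dx)\,g\big]\,dt\ge0 \tag{16}
$$
for all $x\in\mathcal X$ and $0\le g\in C_c^\infty(0,1)$. By Lemma 2.1, (16) holds for every $x$ with bounded $Dx$.

Fix a nonzero $g_0\ge0$ in $C_c^\infty(-1,0)$, and let $\gamma$ be its fractional derivative with lower limit $-1$. For $\sigma>0$, $\gamma(\sigma)$ is negative, and it is $O(\sigma^{-1-\alpha})$ at infinity. Also $\int_{\mathbb R}\gamma=0$, because the primitive of $\gamma$ is the fractional integral of $g_0$ of order $1-\alpha$, which tends to zero.

For $\tau\in(0,1)$ put $g(t)=g_0((t-\tau)/r)$, so that $Dg(t)=r^{-\alpha}\gamma((t-\tau)/r)$. We multiply (16) by $r^{\alpha-1}$ and let $r\to0$, for two choices of $x$ depending on $r$. In both, $L_{yy}$ stays bounded on $[0,1]$ and $L_{xy}$ stays bounded on $\operatorname{supp}g$. The $L_{xy}$ term and the range $t>(1+\tau)/2$ then contribute $O(r^\alpha)$.

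First take $Dx=y_1$ where $Dg>0$ and $Dx=y_2$ elsewhere, and choose $x(0)$ so that $x(\tau)=\xi$. These curves are uniformly Hölder. The limit is
$$
\big(L_{yy}(\tau,\xi,y_1)-L_{yy}(\tau,\xi,y_2)\big)\int\gamma^+\ge0 .
$$
Since $y_1$ and $y_2$ are arbitrary, $L_{yy}=a(t,x)$ does not depend on $y$.

Next take $x$ smooth and monotone, equal to $\xi_1$ on $[0,\tau]$ and to $\xi_2$ on $[\tau+r^2,1]$. Then $Dx=0$ on $\operatorname{supp}g$, and the limit is
$$
\big(a(\tau,\xi_1)-a(\tau,\xi_2)\big)\int_0^\infty|\gamma|\ge0 .
$$
So $a=a(t)$, and $L$ has the form required in (W).

Finally, take $x\equiv\xi$ in (16) and integrate by parts as in (9). This gives
$$
\int_0^1t^{-\alpha}\big(\omega+w\,b_x(t,\xi)\big)\,g\,dt\ge0
$$
for all test functions $g\ge0$, which is (10). $\square$

Theorem 4.3 and Lemma 3.1 give the following statement.

**Corollary 4.1.** *Let $F$ be smooth and superlinear, with $F''>0$. The theorem of Weierstrass holds for all Lagrangians $F(y)+V(t,x)$ with smooth $V$ if and only if $F$ is a quadratic polynomial and $\beta\ge\alpha$.*

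### 4.3 Ordering of minimizers and existence of fields

**Theorem 4.4.** *Let $L$ satisfy (W).*

1. *If $x$ and $z$ are minimizers with $x(0)\le z(0)$ and $x(1)\le z(1)$, then $x\le z$ on $[0,1]$ or $z\le x$ on $[0,1]$.*
2. *For each $x_0$, problem $(P)$ has at most one minimizer for all $x_1$ outside a countable set.*

*Proof.* Approximate $x,z$ by $x_n,z_n$ as in Lemma 2.1. The functions $x_n\wedge z_n$ and $x_n\vee z_n$ have the end values of $x$ and $z$, respectively. By (12) and minimality,
$$
\Delta\big((x_n-z_n)^+,(x_n-z_n)^-\big)\le J(x_n)-J(x)+J(z_n)-J(z)\to0 .
$$
Fatou's lemma gives $\Delta((x-z)^+,(x-z)^-)=0$, which proves 1.

Fix $x_0$. To each $x_1$ with two distinct minimizers $x\le z$, assign the nonempty open interval $(\int x\,dt,\int z\,dt)$. By part 1, the intervals assigned to different final values are disjoint. This proves 2. $\square$

**Theorem 4.5.** *Let $\beta=\alpha$ and $L=\frac12y^2+V(t,x)$ with $V$ smooth. An extremal $\bar x$ is a leaf of a field if and only if $\delta^2J(\bar x;h,h)>0$ for every nonzero $h\in C_0^\alpha$.*

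*Proof.* Write $q=\delta^2J(\bar x;\cdot,\cdot)$. The functional $\frac12q(h,h)$ has a Lagrangian satisfying (W). Suppose that $q\ge0$ on $C_0^\alpha$, and that $\psi\in C^\alpha$ has positive end values and satisfies $q(\psi,h)=0$ for all $h\in C_0^\alpha$. Then both $0$ and $\psi$ are minimizers of this functional. Theorem 4.4 gives
$$
\psi\ge0. \tag{17}
$$

**Necessity.** If $\bar x=z_0$ is a leaf, then $q\ge0$ on $C_0^\alpha$ by Theorem 4.3. Let $h\in C_0^\alpha$ satisfy $q(h,h)=0$. Then $q(h,\cdot)=0$ on $C^\alpha_0$, so (17) applies to $\varphi_0+ch$ for every real $c$. Hence $h=0$.

**Sufficiency.** Consider the smooth map
$$
(x,k)\mapsto\Big(Dx+SV_x(\cdot,x)-\frac k{\Gamma(\alpha)},\ x(0),\ x(1)\Big)
$$
from $C^\alpha\times\mathbb R$ to $C[0,1]\times\mathbb R^2$. Its derivative at $\bar x$ is a compact perturbation of the isomorphism $(h,k')\mapsto(Dh,h(0),k')$. An element of the kernel has $h\in C_0^\alpha$ and $q(h,h)=0$, so the kernel is trivial. By the Fredholm alternative and the inverse function theorem, there is a smooth family of extremals $z_\mu$ with $z_0=\bar x$ and end values $\bar x(0)+\mu$, $\bar x(1)+\mu$.

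It remains to show that $\varphi=\partial_\mu z_\mu|_{\mu=0}$ is positive. By (17), $\varphi\ge0$. Suppose that $\varphi(\tau)=0$. Choose $\sigma\in(0,\tau)$ with $\varphi\ge\frac12$ on $[0,\sigma]$. Choose a nonzero $f\in C_c^\infty(0,\sigma)$ with $0\le f\le\frac12$, and $0\le g\in C_c^\infty(\sigma,1)$ with $g(\tau)>0$.

For Lipschitz $h\ge0$ supported in $\operatorname{supp}g$, inequality (11) gives $q(f,h)\le-2c\int h$ with a fixed $c>0$. Integration by parts as in (9) gives $|q(g,h)|\le C\int h$. So for small $\varepsilon>0$ the function $\psi=\varphi-f-\varepsilon g$ satisfies
$$
q(\psi,h)\ge c\int_0^1h\,dt \tag{18}
$$
for all such $h$.

Approximate $\varphi$ boundedly by $\varphi^{(n)}\in\mathcal X$, adding small constants so that $\varphi^{(n)}\ge\varphi$. Put $\psi_n=\varphi^{(n)}-f-\varepsilon g$ and $h_n=\psi_n^-$. Then $h_n$ is supported in $\operatorname{supp}g$, and (11) gives
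$$
q(\psi_n,h_n)\le-q(h_n,h_n)\le0 .
$$
Since the $h_n$ are uniformly bounded, this inequality also bounds $Dh_n$ in $L^2(w\,dt)$. Hence $q(\psi-\psi_n,h_n)\to0$, and (18) yields $\int\psi^-dt=0$. This contradicts $\psi(\tau)<0$. $\square$

### 4.4 The relationship between $\alpha$ and $\beta$

Let $\mathcal V$ be the class of smooth functions $V$ on $[0,1]\times\mathbb R$ that are bounded below and satisfy $|V_x|\le C(1+|x|)$ for some $C$.

**Theorem 4.6.** *Let $0<\alpha<1$, and consider $(P)$ in $C^\alpha$ with $L=\frac12y^2+V(t,x)$.*

1. *If $\beta=\alpha$ and $V\in\mathcal V$, a minimizer exists for all $x_0,x_1$. For each $x_0$, it is unique for all $x_1$ outside a countable set.*
2. *If $0<\beta<\alpha$, there is $V\in\mathcal V$ such that, for $x_0=0$ and every $x_1$ in a neighbourhood of $0$, there are infinitely many minimizers.*
3. *If $\beta>\alpha$ and $V=0$, there is no minimizer unless $x_1=x_0$.*

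Part 3 is Example 4.1 of [1]. The other two parts need two lemmas. Let $H=L^2((0,1),w\,dt)$, with norm $\|\cdot\|$, and put $e(t)=(1-t)^{\alpha-\beta}/\Gamma(\alpha)$. For $\beta\le\alpha$ the function $e$ is continuous, and $I^\alpha u(1)=\langle u,e\rangle_H$.

**Lemma 4.1.** *Let $\beta\le\alpha$. Then $I^\alpha$ is compact on $H$, with adjoint $S$. Suppose that $V$ is smooth, $|V_x|\le C(1+|x|)$, and $u\in H$ satisfies*
$$
u+SV_x(\cdot,x_0+I^\alpha u)=ke. \tag{19}
$$
*Then $u\in C[0,1]$.*

*Proof.* With respect to the finite measure $w\,dt$, the kernel of $I^\alpha$ is
$$
N(t,s)=\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)w(s)}\,\mathbf 1_{\{s<t\}},
$$
and the transposed kernel defines $S$. Fix $1<\nu<1/(1-\alpha)$. Since $w\ge1$, the integrals $\int N^\nu w(s)\,ds$ are bounded in $t$. Also
$$
\int N^\nu w(t)\,dt=C(1-s)^{\beta+\nu(\alpha-\beta)}
$$
is bounded in $s$.

The kernel $N\wedge M$ is Hilbert–Schmidt. By Schur's test, the remainder has norm $O(M^{1-\nu})$. This proves compactness.

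By Young's inequality for integral kernels, $I^\alpha$ and $S$ map $L^p(w\,dt)$ into $L^{\tilde p}(w\,dt)$, where $1/\tilde p=(1/p+1/\nu-1)^+$. Finitely many applications of (19) show that $u$ is bounded. Then $I^\alpha u$ is continuous, and (19) shows that $u$ is continuous. $\square$

**Lemma 4.2.** *Let $\beta<\alpha$. There is a polynomial $R(t)$ such that the form*
$$
q_R(u)=\|u\|^2+\int_0^1wR\,(I^\alpha u)^2dt
$$
*is nonnegative on $H$ and has a null space of dimension at least two.*

The proof uses the gap between signs and plane unit vectors on a triangle, which is familiar from the semidefinite relaxation of the maximum cut problem [13].

*Proof.* **Step 1: three intervals.** Take $a=1$ and $Q=0$ in Section 3. Let $f,g$ be Lipschitz and compactly supported in $(0,1)$, with $f$ to the left of $g$. Then (7) reads
$$
B(f,g)=\iint K(s,t)f(s)g(t)\,ds\,dt,\qquad K(s,t)=-G(s,t)-\frac{c_\alpha\,\omega(t)}{(t-s)^{1+\alpha}} .
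$$
By Lemma 3.1, $K(s,t)>0$ when $s$ is fixed and $t$ is close to $1$. Also $K<0$ near each interior point of the diagonal.

Choose successively $\tau_1<\tau_2<\tau_3$ in $(0,1)$ with $K(\tau_i,\tau_j)>0$ for $i<j$. There are $m_i>0$ with $m_im_jK(\tau_i,\tau_j)=1$ for $i<j$, as one sees by taking logarithms. Choose open intervals $O_i\ni\tau_i$, with disjoint closures in $(0,1)$, so short that
$$
K\le0\ \text{ on }(O_i\times O_i)\cap\{s<t\},\qquad|m_im_jK-1|\le\tfrac1{20}\ \text{ on }O_i\times O_j\quad(i<j).
$$
Take $0\le g_i\in C_c^\infty(O_i)$ with $\int g_i=m_i$. Put $\rho=\sum g_i^2$ and $E=\sum B(g_i,g_i)$.

The functions
$$
X_1=\sum_jg_j\cos\frac{2\pi j}3,\qquad X_2=\sum_jg_j\sin\frac{2\pi j}3
$$
satisfy $X_1^2+X_2^2=\rho$ and
$$
\|DX_1\|^2+\|DX_2\|^2=E-\sum_{i<j}B(g_i,g_j)\le E-\tfrac{57}{20}. \tag{20}
$$

**Step 2: a single function costs more.** We claim that
$$
u\in H,\quad(I^\alpha u)^2=\rho\ \text{ a.e.}\quad\Longrightarrow\quad\|u\|^2\ge E-\tfrac{46}{20}. \tag{21}
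$$
Let $x=I^\alpha u$. Since $x$ vanishes near $1$, the function $u=(I^{1-\alpha}x)'$ is smooth there. Mollify $x$ with a nonnegative kernel supported in $(0,\varepsilon)$. For small $\varepsilon$ the result is $f_1+f_2+f_3$, where $f_i\in C_c^\infty(O_i)$ and $\int|f_i|\le m_i$. As $\varepsilon\to0$, we have $D(f_1+f_2+f_3)\to u$ and $|f_i|\to g_i$ in $H$.

The sign of $K$ on $O_i\times O_i$, together with the splitting used in Lemma 3.3, gives $B(f_i^+,f_i^-)\le0$. Thus $B(f_i,f_i)\ge B(|f_i|,|f_i|)$. Any weak limit of $D|f_i|$ in $H$ equals $Dg_i$, so
$$
\liminf_{\varepsilon\to0}B(f_i,f_i)\ge B(g_i,g_i).
$$
Put $\xi_i=m_i^{-1}\int f_i\in[-1,1]$. Then $B(f_i,f_j)\ge\xi_i\xi_j-\frac1{20}$ for $i<j$. On the cube $[-1,1]^3$ we have $\sum_{i<j}\xi_i\xi_j\ge-1$, since the minimum is attained at a vertex. Hence $2\sum_{i<j}B(f_i,f_j)\ge-\frac{46}{20}$, and (21) follows.

**Step 3: construction of $R$.** Fix $n\ge1$. Over all finite families $(u_i)$ in $H$, minimize
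$$
\sum_i\|u_i\|^2+n\sum_{j=0}^nd_j^2,\qquad d_j=\int_0^1w\,t^j\Big(\sum_i(I^\alpha u_i)^2-\rho\Big)dt. \tag{22}
$$
This quantity depends only on the sum of the vectors
$$
\Big(\|u_i\|^2,\ \Big(\int_0^1 wt^j(I^\alpha u_i)^2dt\Big)_{0\le j\le n}\Big)\in\mathbb R^{n+2}.
$$
By Carathéodory's theorem for cones, families of $n+2$ elements suffice. By Lemma 4.1 and weak compactness, the minimum is attained. By (20), it is at most $E-\frac{57}{20}$.

For a minimizing family put $R_n=2n\sum_jd_jt^j$. Appending an element $\sqrt\varepsilon\,v$ and differentiating at $\varepsilon=0+$ gives $q_{R_n}(v)\ge0$ for every $v\in H$. Rescaling one member gives $q_{R_n}(u_i)=0$.

Suppose that the lemma is false. Then for every $n$ the members of the family are proportional. The family can therefore be replaced by a single element $u^{(n)}$ without changing (22). We have $\|u^{(n)}\|^2\le E-\frac{57}{20}$, and each $d_j$ tends to zero as $n\to\infty$.

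Along a subsequence, $u^{(n)}\to u$ weakly and $I^\alpha u^{(n)}\to I^\alpha u$ strongly in $H$. All moments of $w\,((I^\alpha u)^2-\rho)$ vanish, so $(I^\alpha u)^2=\rho$. But $\|u\|^2\le E-\frac{57}{20}$, contrary to (21). $\square$

*Proof of Theorem 4.6.* 1) Minimize
$$
\tfrac12\|u\|^2+\int_0^1w\,V(t,x_0+I^\alpha u)\,dt
$$
on the hyperplane $\langle u,e\rangle_H=x_1-x_0$. This functional is coercive, and it is weakly lower semicontinuous by Lemma 4.1. So a minimum point exists. It satisfies (19) by the multiplier rule, and is therefore continuous. This proves existence in $C^\alpha$. Uniqueness follows from Theorem 4.4, since (W) holds.

2) Take $R$ from Lemma 4.2 and let $\mathcal N$ be the null space of $q_R$. Its elements satisfy (19) with $V=\frac12Rx^2$, $x_0=0$ and $k=0$, so they are continuous. Since $\dim\mathcal N\ge2$, there is a nonzero $v\in\mathcal N$ with $\langle v,e\rangle_H=0$.

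The form $q_R$ attains its minimum on the hyperplane $\langle u,e\rangle_H=1$. This is clear if the hyperplane meets $\mathcal N$. Otherwise $e\perp\mathcal N$, and we may minimize in $\mathcal N^\perp$. There $q_R$ is coercive, being a nonnegative compact perturbation of $\|u\|^2$ with trivial null space. A minimum point $\bar u$ is continuous by Lemma 4.1.

Thus, for $V_0=\frac12R(t)x^2$, $x_0=0$ and any $x_1$, all the functions
$$
x_1I^\alpha\bar u+c\,I^\alpha v,\qquad c\in\mathbb R, \tag{23}
$$
are minimizers. Let $W(x)\ge0$ be smooth, equal to $0$ on $[-1,1]$ and to $\|R\|_\infty x^2$ for $|x|\ge2$. Then $V=V_0+W$ belongs to $\mathcal V$. For small $|x_1|$ and $|c|$ the functions (23) take values in $[-1,1]$, so they remain minimizers for $V$.

3) By (6), a minimizer has $Dx=k(1-t)^{\alpha-\beta}/\Gamma(\alpha)$. Continuity at $t=1$ forces $k=0$, so $x$ is constant. $\square$

## 5 Conclusion

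For scalar problems with $0<\alpha<1$, the Weierstrass formula acquires a memory term, which is nonnegative when the momentum increases from leaf to leaf. For a regular Lagrangian with an arbitrary smooth potential, this extra hypothesis can be dropped exactly under condition (W).

For Lagrangians $\frac12y^2+V$ with $V\in\mathcal V$, the two sides of $\beta=\alpha$ fail in different ways. When $\beta>\alpha$, the field theorem holds, but minimizers in $C^\alpha$ may not exist. When $\beta<\alpha$, the field theorem fails, and uniqueness can fail on a whole interval of final values. At $\beta=\alpha$, existence, ordering, uniqueness outside a countable set, embedding in a field and sufficiency all hold. Vector-valued problems, and uniqueness for Lagrangians that are not quadratic in the derivative, are not treated here.

## References

1. Yusubov, Shikhi Sh., Yusubov, Shakir Sh., Mahmudov, E.N.: The Euler–Lagrange and Legendre necessary conditions for fractional calculus of variations. arXiv:2506.06736 (2025)
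2. Yusubov, Shakir Sh., Yusubov, Shikhi Sh., Mahmudov, E.N.: Isoperimetric problem and Weierstrass necessary condition for fractional calculus of variations. arXiv:2506.12926 (2025)
3. Bourdin, L., Ferreira, R.A.C.: Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints. J. Optim. Theory Appl. 190 (2021); arXiv:2005.05609
4. Ferreira, R.A.C.: Fractional calculus of variations: a novel way to look at it. Fract. Calc. Appl. Anal. 22 (2019)
5. Riewe, F.: Nonconservative Lagrangian and Hamiltonian mechanics. Phys. Rev. E 53 (1996)
6. Almeida, R., Torres, D.F.M.: Necessary and sufficient conditions for the fractional calculus of variations with Caputo derivatives. Commun. Nonlinear Sci. Numer. Simul. 16 (2011); arXiv:1007.2937
7. Gomoyunov, M.I.: Dynamic programming principle and Hamilton–Jacobi–Bellman equations for fractional-order systems. SIAM J. Control Optim. 58 (2020); arXiv:1908.01747
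8. Cabré, X., Erneta, I.U., Felipe-Navarro, J.-C.: A Weierstrass extremal field theory for the fractional Laplacian. Adv. Calc. Var. 17 (2024)
9. Cabré, X., Erneta, I.U., Felipe-Navarro, J.-C.: Null-Lagrangians and calibrations for general nonlocal functionals and an application to the viscosity theory. J. Funct. Anal. (2025)
10. Giaquinta, M., Hildebrandt, S.: Calculus of Variations I. Springer, Berlin (1996)
11. Samko, S.G., Kilbas, A.A., Marichev, O.I.: Fractional Integrals and Derivatives: Theory and Applications. Gordon and Breach, Yverdon (1993)
12. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. 26 (1978)
13. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995)
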